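# Limits of the Fixed Point Model for Similarity Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity cache may answer a request with a nearby item. The RND-TTL approximation of Ben Mazziane, Alouf, Neglia and Menasche estimates the hit rate of the SIM-LRU and RND-LRU policies by solving fixed point equations with a damped iteration. We study how far this method can be guaranteed to work. Let the items lie in the Euclidean space $\mathbb R^D$, whose kissing number is $\tau_D$, and let $q$ bound the probability of accepting an approximate answer. If $q\le 1/(16\tau_D)$, the fixed point is unique and the iteration converges for all request rates and cache capacities. If $q$ may reach $K\sqrt D/\tau_D$, for an absolute constant $K$, solving every equation to within a small constant is PPAD-hard. For SIM-LRU the problem is PPAD-hard already in the plane. There, even estimating the predicted hit rate to within a small constant would solve every PPAD instance that has a unique solution. Finally, we construct a planar SIM-LRU instance on which the iteration, from its prescribed starting point, fails for every sequence of damping parameters.

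**Keywords:** Similarity caching, Time-to-live approximation, Fixed points, PPAD

## 1. Introduction

Image retrieval, recommendation and inference systems can often reuse the answer to an earlier query when a new query is close to it. Similarity caches exploit this possibility. Two basic policies for managing them are SIM-LRU and its randomized version RND-LRU [3].

For classic LRU, the time-to-live (TTL) approximation [4, 5] reduces hit rate estimation to one scalar equation. Ben Mazziane et al. [1, 2] extended it to RND-LRU. Their RND-TTL approximation has one unknown occupancy per item, and these unknowns are coupled. They prove that a solution exists by Brouwer's theorem and search for it with a damped iteration. They also prove uniqueness and convergence when a Jacobian has norm below one on the whole domain [1, Prop. 6]. This condition is difficult to verify. On their Amazon trace it fails for the norms tested, although the iteration appears to converge.

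One may therefore hope that enough damping always gives convergence, or that another efficient algorithm solves the equations. The Erlang fixed point for loss networks with fixed routing, for instance, reduces to a convex program [6]. We refute the first hope, and refute the second unless all of PPAD can be solved in polynomial time. Our contributions are the following.

- We prove uniqueness and convergence when $q\alpha\le1/16$. Here $q$ bounds the acceptance probabilities, and $\alpha$ is at most the largest number of neighbors of an item. In $\mathbb R^D$ it is also at most the kissing number $\tau_D$ (Theorem 1).
- We show that this condition is tight up to a constant factor in the number of neighbors, and up to a factor $O(\sqrt D)$ in dimension $D$. Beyond these bounds uniqueness can fail, and finding a fixed point to a small constant accuracy is PPAD-hard (Theorem 2).
- We prove the same hardness for SIM-LRU in the plane with bounded neighborhoods (Theorem 3). There, estimating only the predicted hit rate to a small constant accuracy is as hard as solving PPAD instances with a unique solution (Theorem 4).
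- We give a planar SIM-LRU instance on which the algorithm of [1] fails for every damping sequence. This needs no complexity assumption (Theorem 5).

The closest earlier work is [1]. The hardness results for similarity caching in [7, 8] concern a different task, choosing the best items to store. Yardim et al. [9] prove PPAD-hardness for stationary distributions of general mean-field models, whose transition rule is part of the input. In our hard instances the rule is fixed, and we choose only positions, request rates and the capacity. Our reductions start from the Pure-Circuit problem of Deligkas et al. [10].

Section 2 recalls the model, and Section 3 proves convergence. Section 4 presents the lower bounds, and Section 5 the counterexample to damping. Section 6 concludes. The longer proofs are in the appendices.

## 2. Background, Notation and Assumptions

### 2.1. Similarity Caching

The catalog $\mathcal I$ has $N$ items, item $n$ is requested at rate $\lambda_n>0$, and the cache holds $C$ items, with $0<C<N$. The *neighbors* of $n$ are the other items within dissimilarity $d$ of it. They form the set $\mathcal N(n)$.

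On a request for an uncached item $n$, RND-LRU finds its closest cached neighbor $m$, if any. With probability $q_m(n)$ it serves $m$ and refreshes it. Otherwise it inserts $n$. SIM-LRU is the case where $q_m(n)=1$ for all neighbors.

**Assumption 1.** The dissimilarity is symmetric, and each item ranks its neighbors by increasing dissimilarity. As in [1], ties are broken by an arbitrary fixed order.

We write $\mathcal N_m(n)$ for the neighbors that $n$ ranks before $m$, and $\mathcal N_m[n]=\mathcal N_m(n)\cup\{n\}$. A catalog *in $\mathbb R^D$* consists of distinct points with the Euclidean distance.

### 2.2. The RND-TTL Approximation

Let $\Delta_C=\{\mathbf o\in[0,1]^N:\sum_n o_n=C\}$. Given occupancies $\mathbf o$, the insertion probability and refresh rate of [1] are

$$p_n(\mathbf o)=1-\sum_{m\in\mathcal N(n)}q_m(n)\,o_m\prod_{j\in\mathcal N_m(n)}(1-o_j),\tag{1}$$

$$R_n(\mathbf o)=\lambda_n+\sum_{m\in\mathcal N(n)}q_n(m)\,\lambda_m\prod_{j\in\mathcal N_n[m]}(1-o_j).\tag{2}$$

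For SIM-LRU, (1) becomes $p_n=\prod_{m\in\mathcal N(n)}(1-o_m)$. Put $\varphi(s)=(e^s-1)/s$, with $\varphi(0)=1$. For $s\ge0$,

$$\varphi(s)\ge1,\qquad 0\le(\ln\varphi)'(s)\le1,\qquad \frac{e^s}{1+s}\le\varphi(s)\le e^s .\tag{3}$$

The map $\mathbf G$ of [1] can be written as

$$G_n(\mathbf o)=\frac{A_n}{1+A_n},\qquad A_n=p_n(\mathbf o)\,\lambda_nT\,\varphi\big(R_n(\mathbf o)T\big),\tag{4}$$

where $T=t_C(\mathbf o)$ makes $\sum_nG_n=C$. At a fixed point of $\mathbf G$, the predicted hit rate is

$$H(\mathbf o)=1-\frac{\sum_n\lambda_n(1-o_n)p_n(\mathbf o)}{\sum_n\lambda_n}.\tag{5}$$

The value $t_C(\mathbf o)$ exists and is unique whenever more than $C$ items have $p_n>0$. This holds if all acceptance probabilities between distinct items are below one. It also holds for *padded* instances, in which more than $C$ items have no neighbor. Padded instances satisfy the cover condition of [1, Lemma 1].

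Let $t_0$ solve $\sum_n(1-e^{-\lambda_nt_0})=C$. The algorithm of [1] is

$$o_n(0)=1-e^{-\lambda_nt_0},\qquad \mathbf o(j+1)=\beta_j\,\mathbf o(j)+(1-\beta_j)\,\mathbf G(\mathbf o(j)),\tag{6}$$

with a constant $\beta_j=\beta\in[0,1)$. An *$\varepsilon$-fixed point* is an $\mathbf o\in\Delta_C$ with $\|\mathbf G(\mathbf o)-\mathbf o\|_\infty\le\varepsilon$.

### 2.3. The Pure-Circuit Problem

PPAD [11] is the class of search problems for which finding a Nash equilibrium is complete. An instance of Pure-Circuit consists of variables and gates, with each variable the output of exactly one gate. A solution labels the variables by $0$, $1$ or $\bot$ so that every gate is satisfied.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

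Finding a solution is PPAD-complete [10, Thm. 2.1].

## 3. Convergence for Small Acceptance Probabilities

Define the *hubness* $\alpha$ as the largest size, over all items $n$, of a set $M\subseteq\mathcal N(n)$ such that $M\cap\mathcal N_n(m)=\emptyset$ for every $m\in M$. Thus every member of $M$ prefers $n$ to all the other members.

Clearly $\alpha\le\max_n|\mathcal N(n)|$. The *kissing number* $\tau_D$ is the largest number of unit vectors in $\mathbb R^D$ with pairwise angles at least $60^\circ$. For distinct $m,m'\in M$ in $\mathbb R^D$, the side $mm'$ is a longest side of the triangle $nmm'$. The angle at $n$ is then at least $60^\circ$, so $\alpha\le\tau_D$.

The next lemma adapts the counting argument behind Stone's lemma for nearest neighbor rules [12].

**Lemma 1 (Traffic reaching an item).** Fix an item $n$ and $\mathbf u\in[0,\infty)^N$, and let $U_m=\sum_{j\in\mathcal N_n[m]}u_j$. Then

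$$\sum_{m\in\mathcal N(n)}u_me^{-U_m}\le\alpha,\qquad \sum_{m\in\mathcal N(n)}u_mU_me^{-U_m}\le\frac{4\alpha}{e}.$$

*Proof.* Select each item $j$ independently with probability $1-e^{-u_j}$. At most $\alpha$ neighbors $m$ of $n$ are selected while no item of $\mathcal N_n(m)$ is. Taking expectations and using $ue^{-u}\le1-e^{-u}$ gives the first bound. For the second, use $Ue^{-U}\le(2/e)e^{-U/2}$ and apply the first bound to $\mathbf u/2$. ∎

**Theorem 1 (Uniqueness and convergence).** Suppose $q_m(n)\le q$ for all distinct neighbors, and $q\alpha\le1/16$. Then $\mathbf G$ has a unique fixed point $\mathbf o^*$, and (6) converges to it for every constant $\beta\in[0,1)$. For $\beta=0$,

$$\|\mathbf o(j)-\mathbf o^*\|_\infty\le(3/4)^j .$$

*Proof.* See Appendix A. ∎

The condition involves neither the request rates nor the capacity. The reason is that, for small $q$, a popular item is itself cached most of the time, so it sends little traffic to its neighbors.

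## 4. Hardness of Finding Approximate Fixed Points

Suppose an item $m$ ranks $j$ first and $n$ second. By (2), the traffic that $m$ sends to $n$ carries the factor $1-o_j$, whereas the traffic it sends to $j$ carries no factor $1-o_n$. If $o_m$ is held constant, $j$ inhibits $n$ with no effect in return. We first show that such inhibitions can encode Pure-Circuit, and then realize them in two ways.

### 4.1. Inhibitory Networks

Consider the triangular lattice generated by $\mathbf e_1=(1,0)$ and $\mathbf e_2=(-1/2,\sqrt3/2)$. Its edges have directions $\pm\mathbf e_1$, $\pm\mathbf e_2$ and $\pm(\mathbf e_1+\mathbf e_2)$. Each edge lies in two triangles, whose third vertices are its *apexes*.

A *network* is a finite set of lattice points, called *units*, joined by arcs $j\to n$ along lattice edges. Each edge carries at most one arc, and each unit meets an arc. Each arc must have a *free* apex, one that is not a unit. Arcs have weights $W_{jn}\in(0,200]$, and units have biases $\theta_n\in[0,125]$.

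Let $\sigma(s)=1/(1+e^{-s})$. A *solution* assigns values $x_n\in[0,1]$ to the units so that

$$\Big|x_n-\sigma\Big(\theta_n-\sum_{j\to n}W_{jn}x_j\Big)\Big|\le\frac1{100}\quad\text{for all }n.\tag{7}$$

These networks are smooth, weighted relatives of the threshold games of [13]. A labeling $\ell$ by $0,1,\bot$ is *compatible* with $\mathbf x$ if

$$x_v\le0.1\Rightarrow\ell_v=0\Rightarrow x_v\le0.2,\qquad x_v\ge0.9\Rightarrow\ell_v=1\Rightarrow x_v\ge0.8 .$$

**Lemma 2 (Networks encode Pure-Circuit).** Given a Pure-Circuit instance and an integer $S\ge10$, one can build a network, with a designated unit for each variable, in time polynomial in $S$ and the instance size. Every labeling of the variables compatible with a solution of the network solves the instance. The weights and biases come from a fixed finite set, and every disc of radius $S$ contains $O(S)$ units.

*Proof.* See Appendix B. ∎

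### 4.2. Relation between Networks and RND-TTL

Fix a large constant $b>1200$. Each unit $n$ becomes an item with rate

$$\lambda_n=e^{\theta_n}/\varphi(b)\le1 .$$

Its refresh traffic comes from *feeds*. Each arc $j\to n$ has a feed of weight $W_{jn}$, attached to $j$ and $n$. Each unit also has a private feed, whose weight brings the total weight attached to the unit to $b$. Feeds will consist of items called *sources*.

We fix the characteristic time by adding *ballast*. If the construction has $N_0$ items, we add $B$ isolated items of rate $1$ and set $C=\lfloor(1-1/e)B\rfloor$. The instance is padded, and the capacity equation gives

$$\big|e^{-t_C(\mathbf o)}-e^{-1}\big|\le\frac{N_0+1}{B}\quad\text{for all }\mathbf o\in\Delta_C.\tag{8}$$

We take $B$ to be a large constant multiple of $N_0$.

**Lemma 3 (Emulation).** For all large $b$ there is $\delta>0$ with the following property. If a unit $n$ and a vector $\mathbf o$ satisfy

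$$|t_C(\mathbf o)-1|\le\delta,\qquad p_n(\mathbf o)\ge1-\delta,\qquad\Big|R_n(\mathbf o)-\lambda_n-b+\sum_{j\to n}W_{jn}o_j\Big|\le\delta,\tag{9}$$

then $G_n(\mathbf o)$ is within $1/200$ of $\sigma(\theta_n-\sum_{j\to n}W_{jn}o_j)$.

*Proof.* Put $z=\sum_{j\to n}W_{jn}o_j\in[0,1200]$. For $\delta=0$ we have $A_n=e^{\theta_n}\varphi(b+\lambda_n-z)/\varphi(b)$. This tends uniformly to $e^{\theta_n-z}$ as $b\to\infty$. For fixed large $b$, uniform continuity supplies $\delta$. ∎

Hence, for $\varepsilon\le1/200$, an $\varepsilon$-fixed point satisfying (9) at every unit yields a solution of the network. The constructions below leave slack in every distance comparison they use, and Lemma 3 tolerates a small relative error in $\lambda_n$. All data can therefore be rounded to rationals.

### 4.3. RND-LRU in Dimension $D$

When $q$ is small, a feed needs about $1/q$ sources that do not intercept each other's requests. We obtain them by slicing a kissing configuration. Averaging over rotations in this way is a standard device for spherical codes; see [14].

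**Lemma 4 (Slicing).** There is $c_0>0$ such that, for all large $D$, the space $\mathbb R^{D-2}$ contains a set $V$ of at least $c_0\tau_D$ vectors with $|v|^2=D$ and $|v-v'|^2\ge D+2$ for $v\ne v'$.

*Proof.* Take $\tau_D$ unit vectors with pairwise inner products at most $1/2$, and rotate them uniformly at random. Write each as $(x',x'')\in\mathbb R^2\times\mathbb R^{D-2}$. Keep it if $\sqrt D\,x'$ is within $0.1$ of $(2,0)$.

Since $\sqrt D\,x'$ converges in law to a standard Gaussian vector, each vector is kept with probability at least some $c_0>0$. Some rotation therefore keeps at least $c_0\tau_D$ vectors. For two kept vectors and $D\ge8$,

$$\frac{\langle x'',y''\rangle}{|x''||y''|}\le\frac{1/2-3.6/D}{1-4.41/D}\le\frac12-\frac1D .$$

The vectors $\sqrt D\,x''/|x''|$ have the required properties. ∎

**Theorem 2 (Hardness above the threshold).** There are absolute constants $K,\varepsilon>0$ with the following property. Fix $D\ge2$ and a rational $q$ with $K\sqrt D/\tau_D\le q\le1$. Consider the padded RND-LRU instances in $\mathbb R^D$ in which acceptance probabilities between distinct items are at most $q$ and each item has at most $K/q$ neighbors. Finding an $\varepsilon$-fixed point of these instances is PPAD-hard, and some of them have more than one fixed point.

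*Proof.* Fix $b$ and $\delta$ as in Lemma 3.

*Reduction to small $q$.* It suffices to prove the theorem, with some constant $K_1$, for $q\le q_0$, where $q_0$ is a small rational constant. The general case follows by applying it to $q_0q$ and taking $K=K_1/q_0$.

We may also take the least $D$ with $q\ge K_1\sqrt D/\tau_D$. This $D$ is large when $q_0$ is small. The vectors with two nonzero coordinates, each $\pm1/\sqrt2$, show that $\tau_D\ge D^2$. Minimality then gives $D=O((K_1/q)^{2/3})$, so $q\sqrt D\to0$ as $q_0\to0$.

*Construction.* Apply Lemma 2 with $S=\lceil10\sqrt D\rceil$. Place the units in $\mathbb R^2\times\{0\}$, set $d^2=D+1/2$, and let all acceptance probabilities equal $q$.

Give each feed $f$ a base point $z_f$ in the plane. It is $0.55j+0.45n$ for the arc $j\to n$, and $n$ for the private feed of $n$. By Lemma 2, the feeds can be colored greedily with $O(\sqrt D)$ colors so that base points of equal color are more than $d$ apart.

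Split the set $V$ of Lemma 4 evenly among the colors. A feed of weight $W_f\le b$ receives $\lceil eW_f/q\rceil$ sources of rate $1$. They are placed at points $(z_f,v)$, using distinct vectors $v$ of the feed's color. There are enough vectors if $K_1$ is large. For fixed $D$ the set $V$ is a fixed object, so the construction takes polynomial time.

*Neighborhoods.* Two sources with different vectors have squared distance at least $D+2$. Two with the same vector have base points more than $d$ apart. Thus no two sources are neighbors.

A source of $j\to n$ has squared distance $D+0.45^2$ from $j$ and $D+0.55^2$ from $n$. Its squared distance from every other unit is at least $D+3/4$. Its neighbors are therefore $j$ and $n$, in this order. A private source has its own unit as its only neighbor.

A unit has at most $eb/q+7$ neighboring sources and $O(\sqrt D)$ neighboring units. The total is at most $K_1/q$.

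*Fixed points.* Write $T=t_C(\mathbf o)$. Every item has $p_n\ge1-q$, and every source has $1\le R_m\le1+2q$. Hence, for every $\mathbf o\in\Delta_C$ and every source $m$,

$$G_m(\mathbf o)=1-e^{-1}+O(q+|T-1|).\tag{10}$$

Suppose all sources have $|o_m-(1-e^{-1})|\le\eta$. Up to $O(q+\eta)$, the feed of $j\to n$ contributes $W_{jn}$ to $R_j$ and $W_{jn}(1-o_j)$ to $R_n$, and a private feed contributes its weight. Neighboring units contribute $O(q\sqrt D)$ in total. Therefore

$$R_n(\mathbf o)=\lambda_n+b-\sum_{j\to n}W_{jn}o_j+O(\eta+q\sqrt D).$$

Choose $\eta$ small, and then $q_0$, $\varepsilon$ and $N_0/B$ small. By (8) and (10), every $\varepsilon$-fixed point satisfies (9). Lemmas 3 and 2 turn it into a solution of Pure-Circuit.

*Several fixed points.* Apply the same construction to the directed cycle bounding a lattice rhombus of side $S$, with weights $50$ and biases $25$. The cycle has even length. Consider the vectors in $\Delta_C$ whose sources are within $\eta$ of $1-e^{-1}$ and whose units lie alternately in $[0,0.1]$ and $[0.9,1]$.

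The two alternations give two disjoint, nonempty, compact convex sets. By (10) and Lemma 3, $\mathbf G$ maps each into itself. Brouwer's theorem gives a fixed point in each. ∎

**Remark 1.** Consider catalogs with at most $k$ neighbors per item. Theorem 1 applies for $q\le1/(16k)$. For $k\ge K$, Theorem 2 gives hardness with $q=O(1/k)$ in a suitable dimension. In $\mathbb R^D$ the transition lies between $1/(16\tau_D)$ and $K\sqrt D/\tau_D$. Since $\tau_D$ grows exponentially, both bounds are $\tau_D^{-1+o(1)}$.

### 4.4. SIM-LRU in the Plane

Under SIM-LRU a single source suffices for each feed. We keep it out of the cache by placing a very popular *guard* farther from it than the units it feeds.

**Theorem 3 (Hardness in the plane).** There is a class $\mathcal P$ of padded SIM-LRU instances in $\mathbb R^2$, defined by a constant bound on the number of neighbors and a fixed finite set of allowed rates, and there is a constant $\varepsilon>0$, such that finding an $\varepsilon$-fixed point on $\mathcal P$ is PPAD-hard.

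*Proof.* See Appendix C. ∎

One might try to obtain the predicted hit rate without computing the occupancies. This meets a similar obstacle.

**Theorem 4 (Predicted hit rate).** The class $\mathcal P$ and a constant $c>0$ can be chosen so that the following also holds. Suppose a polynomial-time algorithm returns, for every instance in $\mathcal P$, a number within $c$ of $H(\mathbf o^*)$ for some exact fixed point $\mathbf o^*$. Then every problem in PPAD can be solved in polynomial time on those instances that have exactly one solution.

*Proof.* See Appendix D. ∎

Hard PPAD instances with a unique solution exist under cryptographic assumptions based on indistinguishability obfuscation [15].

## 5. Choice of $\beta$

Section 4.3 of [1] gives a procedure for selecting the damping parameter. On the following instance no selection works, even if $\beta$ is changed adaptively at every step.

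**Theorem 5 (Failure of damping).** There is a padded SIM-LRU instance in $\mathbb R^2$ such that, for every sequence $\beta_j\in[0,1]$, the iterates (6) satisfy

$$\|\mathbf G(\mathbf o(j))-\mathbf o(j)\|_\infty\ge\frac1{4004}\qquad\text{for all }j\ge0 .$$

In particular, they do not converge for any constant $\beta\in[0,1)$.

*Proof.* See Appendix E. ∎

The instance contains three items that inhibit each other cyclically, as in a ring oscillator or the repressilator [16]. Further items place the prescribed starting point in the region where the ring oscillates.

## 6. Conclusion

In the worst case, the RND-TTL equations become hard when the acceptance probability passes a constant multiple of $1/\alpha$. In dimension $D$ this happens at $\tau_D^{-1+o(1)}$. For SIM-LRU, hardness and the failure of damping both occur in the plane.

These results concern solving the equations, rather than their accuracy as a model of the cache. Our instances use widely spread request rates, and we have not optimized the constants. They are therefore consistent with the fast convergence observed in [1], whose experiments also lie outside the range of Theorem 1. Explaining that convergence, and closing the gap of $\sqrt D$, remain open.

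## References

[1] Y. Ben Mazziane, S. Alouf, G. Neglia, D. S. Menasche, Performance model for similarity caching, arXiv:2309.12149, 2023.

[2] Y. Ben Mazziane, S. Alouf, G. Neglia, D. S. Menasche, Computing the hit rate of similarity caching, arXiv:2209.03174, 2022.

[3] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, S. Vassilvitskii, Nearest-neighbor caching for content-match applications, WWW, 2009.

[4] R. Fagin, Asymptotic miss ratios over independent references, J. Comput. Syst. Sci. 14 (1977).

[5] H. Che, Y. Tung, Z. Wang, Hierarchical Web caching systems: modeling, design and experimental results, IEEE J. Sel. Areas Commun. 20 (2002).

[6] F. P. Kelly, Blocking probabilities in large circuit-switched networks, Adv. Appl. Probab. 18 (1986).

[7] G. Neglia, M. Garetto, E. Leonardi, Similarity caching: theory and algorithms, IEEE/ACM Trans. Netw. 30 (2022).

[8] D. D. Biton, R. Friedman, From exact hits to close enough: semantic caching for LLM embeddings, arXiv:2603.03301, 2026.

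[9] B. Yardim, A. Goldman, N. He, When is mean-field reinforcement learning tractable and relevant?, arXiv:2402.05757, 2024.

[10] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, Pure-Circuit: strong inapproximability for PPAD, FOCS, 2022; arXiv:2209.15149.

[11] C. H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, J. Comput. Syst. Sci. 48 (1994).

[12] C. J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977).

[13] C. Papadimitriou, B. Peng, Public goods games in directed networks, ACM EC, 2021.

[14] G. A. Kabatiansky, V. I. Levenshtein, Bounds for packings on a sphere and in space, Probl. Inf. Transm. 14 (1978).

[15] N. Bitansky, O. Paneth, A. Rosen, On the cryptographic hardness of finding a Nash equilibrium, FOCS, 2015.

[16] M. B. Elowitz, S. Leibler, A synthetic oscillatory network of transcriptional regulators, Nature 403 (2000).

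[17] T. Biedl, G. Kant, A better heuristic for orthogonal graph drawings, Comput. Geom. 9 (1998).

## Appendix A. Proof of Theorem 1

If no item has a neighbor, $\mathbf G$ is constant and equal to $\mathbf o(0)$. Otherwise $\alpha\ge1$, so $q\le1/16$. Since $p_n\ge1-q$, formula (4) defines $\mathbf G$ on all of $[0,1]^N$, with values in $\Delta_C\cap(0,1)^N$.

### A.1. An invariant set

Put

$$u_n=-\ln(1-o_n),\qquad u_n^+=\ln(1+A_n),\qquad a_n=\lambda_nT,\qquad \rho_n=(R_n-\lambda_n)T.$$

By (3),

$$(1-q)(e^{a_n}-1)\le A_n\le\min\{e^{\rho_n}(e^{a_n}-1),\ e^{a_n+\rho_n}-1\}.$$

Bernoulli's inequality then gives

$$(1-q)a_n\le u_n^+\le\min\{e^{\rho_n}a_n,\ a_n+\rho_n\}.\tag{A.1}$$

At $T=t_C(\mathbf o)$ we have $\sum_n(1-e^{-u_n^+})=C$. The lower bound in (A.1) therefore implies $T\le t_0/(1-q)$.

Let $\mathcal B=\{\mathbf o\in(0,1)^N:u_n\ge\lambda_nt_0/2\text{ for all }n\}$. On $\mathcal B$ we have $a_m\le2u_m/(1-q)$, so Lemma 1 gives

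$$\rho_n\le\frac{2q\alpha}{1-q}\le\frac2{15}.$$

The upper bound in (A.1) now implies $T\ge e^{-2/15}t_0$. Hence

$$\frac12<\frac{15}{16}e^{-2/15}\le\frac{u_n^+}{\lambda_nt_0}\le\frac{16}{15}e^{2/15}<2.\tag{A.2}$$

Thus $\mathbf G(\mathcal B)\subseteq\mathcal B$. At any fixed point, (A.1) gives $a_m\le u_m/(1-q)$ directly. So (A.2) holds there too, and all fixed points lie in $\mathcal B$.

### A.2. Contraction

Use the coordinates $w_n=\ln u_n$, in which $\mathcal B$ is closed and convex. Let $s=\ln T$ and $F_n(\mathbf w,s)=\ln u_n^+$. All derivatives below are evaluated at a point of $\mathcal B$, with $T=t_C(\mathbf o)$.

The function $\chi(z)=z/(1-e^{-z})$ is at least $1$, increasing and $1$-Lipschitz, and $\chi(z)/z$ is decreasing. Differentiation gives $\partial F_n/\partial\ln A_n=1/\chi(u_n^+)$ and $\partial_s\ln A_n=\chi(a_n+\rho_n)$. By (A.1),

$$1\le\partial_sF_n=\frac{\chi(a_n+\rho_n)}{\chi(u_n^+)}\le\frac{1+\rho_n}{1-q}<1.21.\tag{A.3}$$

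Now fix $s$ and differentiate in a direction $\dot{\mathbf w}$ with $\|\dot{\mathbf w}\|_\infty\le1$, so that $|\dot u_j|\le u_j$. The second bound of Lemma 1 gives

$$|\dot\rho_n|\le q\sum_ma_mU_me^{-U_m}\le\frac8{15e}.$$

List the neighbors of $n$ in order as $m_1,m_2,\dots$, and put $V_k=\sum_{l<k}u_{m_l}$ and $\pi_k=e^{-V_k}(1-e^{-u_{m_k}})$. Then $|\dot\pi_k|\le(1+V_k)\pi_k$ and $\pi_k=\int_{V_k}^{V_{k+1}}e^{-z}dz$. By (1),

$$|\dot p_n|\le q\int_0^\infty(1+z)e^{-z}\,dz=2q .$$

Consequently

$$|\dot F_n|\le\frac{|\dot p_n|}{p_n}+|\dot\rho_n|\le\frac2{15}+\frac8{15e}<\frac13 .$$

When $s$ follows the capacity equation, its derivative satisfies $\sum_nc_n(\dot F_n+\dot s\,\partial_sF_n)=0$, where $c_n=u_n^+e^{-u_n^+}>0$. By (A.3), $|\dot s|\le1/3$. The total derivative of each $F_n$ is therefore at most $(1+1.21)/3<3/4$ in absolute value.

So $\mathbf G$ is a $3/4$-contraction of $\mathcal B$ in the norm $\|\mathbf w\|_\infty$, and it has a unique fixed point. By (A.2), $\|\mathbf w(0)-\mathbf w^*\|_\infty\le\ln2$. Since $|do_n/dw_n|\le1/e$, the bound for $\beta=0$ follows.

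### A.3. Damping

Both $\mathcal B$ and $Q(r)=\{\mathbf o:\|\mathbf w-\mathbf w^*\|_\infty\le r\}$ are products of intervals in the coordinates $\mathbf o$. Hence the iterates stay in $\mathcal B$, and $r_j=\|\mathbf w(j)-\mathbf w^*\|_\infty$ is nonincreasing. Let $r$ be its limit.

For $j>i$ we have $\mathbf o(j)=\beta^{j-i}\mathbf o(i)+(1-\beta^{j-i})\mathbf o'$ for some $\mathbf o'\in Q(3r_i/4)$. Letting $j\to\infty$ gives $r\le3r_i/4$. Letting $i\to\infty$ then gives $r=0$. ∎

## Appendix B. Proof of Lemma 2

Call a value *low* if it is at most $0.1$, and *high* if it is at least $0.9$. The sign $\approx$ denotes equality within $1/100$, as in (7).

### B.1. Gates

An *inverter of threshold $t$* with input $j$ obeys $x_n\approx\sigma(50(t-x_j))$. Since $\sigma(2.5)>0.92$, it is high if $x_j\le t-0.05$ and low if $x_j\ge t+0.05$.

A *$t$-wire* is a chain of an even number of inverters. The first has threshold $t$ and the others have threshold $1/2$. Its end is low if its input is at most $t-0.05$, and high if its input is at least $t+0.05$.

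Each variable is sent to the gates that use it through a binary tree of $1/2$-wires. Under a compatible labeling, label $0$ produces low leaves and label $1$ produces high leaves.

- A NOR gate is a unit $x_n\approx\sigma(50(0.6-x_i-x_j))$ reading two leaves, followed by a $1/2$-wire. Its output is high if both leaves are low, and low if either is high.
- A PURIFY gate sends one leaf through a $0.4$-wire and a $0.6$-wire. Every value is at least $0.1$ from one of these thresholds, so at least one output is low or high. A low or high leaf is copied to both outputs.

The ends of the output wires are the designated units. Every compatible labeling therefore satisfies every gate.

### B.2. Crossings

We use an additive version of the usual three-XOR crossover. Around a lattice point $c$, let $i=c-\mathbf e_1$, $i'=c+\mathbf e_1$, $j=c-\mathbf e_2$ and $j'=c+\mathbf e_2$. Impose

$$x_c\approx\sigma(1-x_i-x_j),$$

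$$x_{i'}\approx\sigma\big(50(\tfrac52-4x_c-x_j)\big),\qquad x_{j'}\approx\sigma\big(50(\tfrac52-4x_c-x_i)\big).$$

All six arcs are lattice edges. For $|s|\le1$ we have $|\sigma(s)-\frac12-\frac s4|\le\frac1{48}$. Hence $\frac52-4x_c-x_j$ is within $1/8$ of $x_i-\frac12$.

So $i'$ copies a low or high value of $i$, whatever the value of $j$. The same holds for $j'$ and $j$. On each wire, the crossing acts as two consecutive inverters.

### B.3. Layout

The wires are the edges of a graph of maximum degree at most four. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with edges as grid paths that meet only at their ends or at transversal crossings [17]. Identify the grid point $(k,l)$ with $k\mathbf e_1+l\mathbf e_2$.

After refining the grid by a constant factor, we can rotate a small square around each crossing by quarter turns, reconnecting its four ends through the surrounding annulus. We thus make the two wires at every crossing run in the directions $+\mathbf e_1$ and $+\mathbf e_2$.

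Scale the drawing by $S$, put a unit at each lattice point it covers, and install the crossings. If a wire has the wrong parity, take a step with endpoints $p$ and $p+\mathbf e_k$ in the middle of one of its scaled grid edges. Replace it by two steps through $p+\mathbf e_1+\mathbf e_2$.

It remains to find free apexes. We use grid coordinates.

- The edge from $(k,0)$ to $(k+1,0)$ has apexes $(k+1,1)$ and $(k,-1)$. The second is free unless $S$ divides $k$, in which case the first is free.
- A detour through $(0,0),(1,1),(1,0)$, in local coordinates, has the free apexes $(0,1)$ and $(2,1)$.
- The two diagonal arcs of a crossing at the origin have the free apexes $(-1,1)$ and $(1,-1)$.

Vertical edges and detours are symmetric to horizontal ones. Finally, a disc of radius $S$ comes within unit distance of only $O(1)$ scaled grid lines, so it contains $O(S)$ units. ∎

## Appendix C. Proof of Theorem 3

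### C.1. Construction

Apply Lemma 2 with $S=10$, and set $d=0.8$. Each feed is a single source whose rate is the feed's weight.

- For an arc $j\to n$, choose a free apex $g$. In Cartesian coordinates with $j=(0,0)$, $n=(1,0)$ and $g=(1/2,\sqrt3/2)$, put the source at $(0.45,0.15)$. Its distances to $j,n,g$ are about $0.47$, $0.57$ and $0.72$. All other lattice points are more than $1$ away.
- For the private feed of $n$, choose a free lattice point $g$ adjacent to $n$. Put the source at $0.6n+0.4g$. Its distances to $n,g$ are $0.4$ and $0.6$. All other lattice points are more than $0.87$ away.

Put one guard of rate $\Gamma$ at each chosen point $g$, and add the ballast.

Units and guards have only sources as neighbors. Each source has exactly one neighboring guard, which it ranks after its units. Each guard has at most twelve neighbors, and all neighborhoods have bounded size.

We choose $b$ first, then $\Gamma$ large, and then $\varepsilon$ and $N_0/B$ small. Implied constants may depend on $b$ but not on $\Gamma$.

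### C.2. Guards are cached

An uncached guard refreshes its neighboring sources, which in turn block it. We must show that this cannot persist.

Let $\mathbf o$ be an $\varepsilon$-fixed point. Put $y_n=1-o_n$ and $T=t_C(\mathbf o)\in[1/2,2]$. Let $\Lambda$ bound the total rate of the non-guard items among any item and its neighbors, and put $\kappa=2(1+2\Lambda e^{2\Lambda})$.

Fix a guard $g$ with neighbors $m_1,\dots,m_k$ in its order. Define

$$s_0=\Gamma T,\qquad s_i=s_{i-1}\,y_{m_i}.$$

Since $g$ is the only guard adjacent to $m_i$, (2) gives $R_{m_i}T\le2\Lambda+s_{i-1}$. By (3), $A_{m_i}\le2\Lambda e^{2\Lambda}\varphi(s_{i-1})$. Thus $1-G_{m_i}\ge2/(\kappa\varphi(s_{i-1}))$.

Take $\varepsilon\le\min\{1/\Gamma,\ 1/(\kappa\varphi(2\Gamma))\}$. Then $y_{m_i}\ge1/(\kappa\varphi(s_{i-1}))$, which says that

$$s_i\ge\psi(s_{i-1})/\kappa,\qquad\text{where }\psi(s)=s/\varphi(s).$$

We have $\psi(s)\ge s/4$ on $[0,2]$, and $\psi$ decreases on $[2,\infty)$. Hence $\psi(s)\ge\min\{s/4,\psi(s_0)\}$ for $0\le s\le s_0$. Starting from $s_0\ge\psi(s_0)$, induction gives $s_i\ge\psi(s_0)/(4\kappa)^i$. Therefore

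$$A_g\ge s_k\,\varphi(s_0)\ge\frac{s_0}{(4\kappa)^{12}},\qquad\text{so}\qquad y_g\le\frac1{A_g}+\varepsilon=O(1/\Gamma).$$

### C.3. Sources and units

A source $m$ with guard $g$ has $p_m\le y_g$ and $R_m\le\Lambda+\Gamma y_g=O(1)$. Hence $o_m=O(1/\Gamma)$.

For a unit $n$, equations (1) and (2) now give

$$p_n=1-O(1/\Gamma),\qquad R_n=\lambda_n+b-\sum_{j\to n}W_{jn}o_j+O(1/\Gamma).$$

Together with (8), this is (9). Lemmas 3 and 2 complete the reduction. ∎

## Appendix D. Proof of Theorem 4

Take an instance of a PPAD problem with a unique solution, and reduce it to Pure-Circuit with $k$ variables. A polynomial-time decoder maps every solution of the circuit to that same solution, which we encode with fixed length. We show how to recover any one bit $\xi$ of it.

### D.1. Computing the bit inside the network

From each variable $v$, run a $0.15$-wire to a new variable $v^-$ and a $0.85$-wire to a new variable $v^+$. Degrees remain at most four. Label these variables, and all those added below, by $0$ if low, $1$ if high, and $\bot$ otherwise.

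Suppose each $\bot$ among the $v^\pm$ is replaced by an arbitrary bit. Set $\ell_v=0$ if the bit of $v^-$ is $0$, set $\ell_v=1$ if the bit of $v^+$ is $1$, and set $\ell_v=\bot$ otherwise. By the wire property, the first case holds when $x_v\le0.1$ and forces $x_v<0.2$. The second holds when $x_v\ge0.9$ and forces $x_v>0.8$. So $\ell$ is well defined and compatible, and it decodes to $\xi$.

We now use the copying technique of [10]. Attach to each $v^\pm$ a tree of PURIFY gates with $4k+1$ leaves. Each tree has at most one leaf labeled $\bot$, and all its leaves copy the root if the root is $0$ or $1$.

Feed the $i$-th leaves of the $2k$ trees to the $i$-th copy of a Boolean circuit that forms $\ell$ and decodes $\xi$. At least $2k+1$ copies receive only bits, and these output $\xi$.

Combine the outputs by a monotone majority circuit. Its AND and OR gates are built from NOR gates and negations, a negation being an odd chain of inverters. Suppose $\xi=1$, and compare with the Boolean evaluation in which every $\bot$ input is replaced by $0$. By induction, every gate that evaluates to $1$ is labeled $1$. The case $\xi=0$ is symmetric. The final output is therefore $\xi$ in every solution of the network.

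### D.2. Reading the bit from the hit rate

Route the output to the right of the drawing. Extend it by a straight chain of $2M$ inverters in the direction $\mathbf e_1$. Attach a pendant inverter, in the direction $\mathbf e_2$, to every second one. All these inverters have threshold $1/2$, and all new arcs have free apexes. Choose $M$ to be ten times the number of earlier units.

The $3M$ new units are within $0.02$ of their ideal Boolean values. Ideally the chain sums to $M$, and the pendants sum to $0$ or $M$ according to $\xi$. Thus the sum of all unit values is within $0.16M$ of either $M$ or $2M$, and which of the two occurs determines $\xi$.

Realize this network as in Appendix C, with $N_g$ guards, and let $\mathbf o^*$ be an exact fixed point. Sources have occupancy $O(1/\Gamma)$, so every guard has $A_g\ge(e^{\Gamma/2}-1)/2$. Hence $\Gamma y_g\to0$ as $\Gamma\to\infty$.

In the numerator of (5), a guard contributes at most $\Gamma y_g$, a source at most $by_g$, and a unit at most $\lambda_n$. The ballast contributes $B-C$ plus the total occupancy of all other items. There are $O(M)$ other items, with an absolute implied constant. Taking $b$ and then $\Gamma$ large gives

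$$\Big|(1-H(\mathbf o^*))\sum_n\lambda_n-(B-C+N_g)-\sum_{\text{units }n}o_n^*\Big|\le0.04M .$$

With all constants now fixed, $\sum_n\lambda_n=O(M)$. For a small constant $c$, an error of $c$ in $H$ therefore adds at most $0.1M$. The total error is at most $0.3M<M/2$, which determines $\xi$. ∎

## Appendix E. Proof of Theorem 5

### E.1. The instance

Let $L=1000$ and $d=0.8$. The constants $W$, $B$ and $\Gamma$ are chosen large, in this order. The catalog contains the following items.

- Three units $1,2,3$ lie at $(0,0)$, $(-\sqrt3/2,1/2)$ and $(-\sqrt3/2,-1/2)$. Their rates are $\lambda_1=e^{-(L+3/2)W}$ and $\lambda_2=\lambda_3=e^{-3W/2}$.
- Each arc of $1\to2\to3\to1$ has a source of rate $W$ and a guard at its outer apex, placed as in C.1. These sources are more than $0.7$ apart.
- A *starter* $s$ of rate $LW$ lies at $(0.6,0)$, with a guard at $(1.3,0)$. Its neighbors are unit $1$ and this guard, in that order.
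- Far away lie a fifth guard and, within distance $0.1$ of it, $B$ *decoys* of rate $LW$.
- There are $B$ isolated items of rate $1$.

All guards have rate $\Gamma$, and $C=5+\lfloor(1-1/e)B\rfloor<B$.

### E.2. An invariant set

Let $\mathcal K$ be the convex set of $\mathbf o\in\Delta_C$ in which the guards have occupancy at least $1-1/\Gamma$, the three sources at most $2/L$, and the starter and decoys at most $2/3$.

Initially the starter and decoys share the occupancy $a=1-e^{-LWt_0}$. Since $Ba\le C$, we have $a\le2/3$. Thus $LWt_0<2$, and every item of rate at most $W$ has initial occupancy at most $2/L$.

It follows that $Ba\ge C-12-2B/L\ge B/2$. Hence $t_0\ge\ln2/(LW)$, and $e^{-\Gamma t_0}\le1/\Gamma$ for large $\Gamma$. We conclude that $\mathbf o(0)\in\mathcal K$ and $o_s(0)\ge1/2$.

Now let $\mathbf o\in\mathcal K$ and $T\in[1/2,2]$. Every guard has $A_g\ge3^{-B}(e^{\Gamma/2}-1)\ge\Gamma$. The sources, starter and decoys have $p_m\le1/\Gamma$, and their refresh rates are bounded independently of $\Gamma$. So their $A_m$ tend to $0$ uniformly as $\Gamma\to\infty$.

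The total occupancy in (4) is therefore within $4$ of $5+B(1-e^{-T})$. Hence $t_C(\mathbf o)=1+O(1/B)$ and $\mathbf G(\mathcal K)\subseteq\mathcal K$. All iterates lie in $\mathcal K$.

### E.3. Oscillation

Define $v_1=o_1$, $v_2=o_2$ and $v_3=o_3+Lo_s$, with indices modulo three. On $\mathcal K$, each unit has $p_i\ge1/4$. By (2), $(R_i-\lambda_i)/W$ is within $4/L$ of $2-o_{i-1}$ for $i=2,3$, and within $4/L$ of $2-o_3+L(1-o_s)$ for $i=1$. By (3), for large $W$ and $B$,

$$\Big|\frac{\ln A_i}{W}-\Big(\frac12-v_{i-1}\Big)\Big|\le0.0045.\tag{E.1}$$

For $i\in\mathbb Z$, put $z_i=(-1)^{i+1}(2v_i-1)$, so that $z_{i+3}=-z_i$. Let $\hat z_i$ be the same affine function evaluated at $\mathbf G(\mathbf o)$. For large $W$ and $\Gamma$, (E.1) and $G_s\to0$ give

$$|\hat z_i|\le1.01,\qquad z_i\ge0.01\ \Longrightarrow\ \hat z_{i+1}\ge0.99.\tag{E.2}$$

Each step of (6) replaces $z_i$ by $\beta_jz_i+(1-\beta_j)\hat z_i$. Say that the iteration *enters stage $i$* at a time when

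$$z_i\ge\tfrac13,\qquad z_{i+1}\ge\tfrac16,\qquad z_{i+2}\ge-0.01 .$$

By E.2, it enters stage $2$ at time $0$.

Suppose it enters stage $i$ at time $j$. Let $j'>j$ be the first later time with $z_i<0.01$, possibly infinite. By (E.2), $\hat z_{i+1}\ge0.99$ at all times in $[j,j')$. Hence $z_{i+1}\ge1/6$ at these times, and so $\hat z_{i+2}\ge0.99$ as well.

If $j'$ is finite, put $\gamma=\prod_{l=j}^{j'-1}\beta_l$. From $0.01>z_i(j')\ge\gamma/3-1.01(1-\gamma)$ we obtain $\gamma<0.76$. At time $j'$, therefore,

$$z_{i+1}\ge\frac\gamma6+0.99(1-\gamma)>\frac13,\qquad z_{i+2}\ge-0.01\gamma+0.99(1-\gamma)>\frac16,$$

and $z_{i+3}=-z_i>-0.01$. The iteration enters stage $i+1$. By induction, at every time some $z_k$ is at least $1/6$.

Suppose that at some time $|\hat z_i-z_i|<1/2$ for all $i$. Applying (E.2) three times, starting from $z_k\ge1/6$, gives $z_{k+3}>0.49$. This contradicts $z_{k+3}=-z_k<0$. Hence at every time

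$$\frac12\le\max_i|\hat z_i-z_i|\le2(L+1)\,\|\mathbf G(\mathbf o)-\mathbf o\|_\infty ,$$

which is the stated bound. For constant $\beta<1$, consecutive iterates differ by at least $(1-\beta)/4004$, so they do not converge. ∎
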